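# Games with distributionally robust joint chance constraints: a sharp risk aversion condition for the existence of a Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $n$-player non-cooperative games in which each player chooses a positive vector subject to a distributionally robust joint chance constraint. Peng, Lisser, Singh, Gupta and Balachandar obtained a Nash equilibrium for independent constraint rows with nonnegative means and covariances, assuming concave and non-increasing payoffs. We keep their conditions on the underlying strategy sets, weaken their sign condition on the covariances, and remove monotonicity. It suffices that each payoff be continuous, and concave in the powers $x_j^{1-\theta^*}$ of the player's own variables. For separable increasing payoffs, this means a relative risk aversion of at least $\theta^*$. For two-moments based uncertainty sets and every confidence level $\alpha\in(0,1)$, the constant is $\theta^*=1/(1+2\sqrt\alpha)$ for independent rows and $\theta^*=1/(1+2\alpha)$ for arbitrary dependence. We also find $\theta^*$ for divergence balls around independent normal rows when the adjusted confidence level is at least $0.64$. For known means and nonnegative support, $\theta^*=0$. With two or more rows, no smaller constant is valid for all data, and neither sign condition can be dropped. We apply the result to a Cournot electricity market.

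**Keywords** Chance-constrained game · Nash equilibrium · Distributionally robust optimization · Power transformation · Relative risk aversion

## 1 Introduction

The existence theory of equilibria goes back to von Neumann [16] for zero-sum games and to Nash [15] for finite games. Debreu [5], Fan [7] and Glicksberg [8] extended it to compact convex strategy sets and continuous quasi-concave payoffs. Chance constraints bring random data into this theory. Singh et al. used them to define payoffs, under known distributions [21] and under partially known ones [22].

When a joint chance constraint defines the strategy set, that set is in general not convex. One remedy is to raise the confidence level. Henrion and Strugarek [9] proved convexity for independent normal rows above a threshold depending on the means and covariances. See [25] for elliptical and skewed distributions, and [20] for games with mixture distributions.

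A second remedy is a logarithmic change of variables. Peng et al. [19] used it for games with independent normal rows, and Nguyen et al. [17] treated games with elliptical rows coupled by a copula. For geometric programs with moment information and nonnegative covariances, Liu et al. [12] proved convexity in logarithmic variables for independent rows, and for arbitrarily dependent rows at levels $\alpha\ge1/2$; see also [23].

The closest work is that of Peng et al. [18] on distributionally robust chance-constrained games (DRCCGs). For four moments based uncertainty sets, they obtain an equilibrium at every confidence level. To keep the payoffs concave in logarithmic variables, they assume them to be non-increasing. This excludes a producer who would like to produce more and is held back by the chance constraint. Table 1 summarizes these results.

**Table 1** Results on linear and geometric joint chance constraints

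| Reference | Rows | Variables | Confidence level | Payoffs |
|---|---|---|---|---|
| [9] | normal, independent | original | above a data-dependent bound | no game |
| [12] | two moments, arbitrary dependence | logarithmic | $\alpha\ge1/2$ | no game |
| [18] | moments based, independent | logarithmic | every $\alpha$ | concave, non-increasing |
| This paper | moments based, independent or arbitrary dependence | power, with the best exponent | every $\alpha$ | quasi-concave in the new variables |

In this paper, we determine how far the variables must be transformed. We use the variables $x_j^{1-\theta}$, with $\theta=0$ for the original variables and $\theta=1$ for logarithms. Under sign conditions on the moments (Assumption 2), we find the least $\theta^*$ that makes the chance constraint convex for all data. It does not depend on the moments, the dimension or the number $K\ge2$ of rows. There are three main results.

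- Theorem 1 gives an equilibrium when the underlying strategy sets are convex, and the continuous payoffs quasi-concave, in these variables for some $\theta\in[\theta^*,1]$. It contains Corollary 1 of [18]. It also allows increasing payoffs, some negative correlations and, for the moments based sets, dependent rows. At $\alpha=0.9$ with two moments and independent rows, $\theta^*\approx0.345$.
- Theorem 2 gives a game without an equilibrium for every $\theta\in[0,1]$ below $\theta^*$.
- Theorem 3 shows that neither sign condition can be dropped, even for linear non-increasing payoffs.

Our constants are uniform in the data. They therefore complement, and do not contain, results such as [9], which need no change of variables when $\alpha$ is high enough for the given data.

Several ingredients have precedents. Convexity with respect to generalized means is classical [1], and power transformations are used in signomial programming [13]. Combining generalized concavity of a safety factor with a property of the distribution function is the scheme of [9]. The first inequality in the proof of Lemma 2 is a differential form of the $p$-convexification of a lattice norm [11]. The idea that one non-convex summand can be offset by the others, used in Lemma 4, comes from [4, 6].

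Section 2 describes the game. Section 3 proves existence, and Section 4 proves that the conditions are sharp. Section 5 treats an electricity market, and Section 6 concludes.

## 2 The model

We use the model of [18], which consists of the following objects.

- $I=\{1,\dots,n\}$ is the set of players.
- Player $i$ has a compact set of strategies $X^i\subset\mathbb R^{m_i}_{++}$, and $X=\prod_{i\in I}X^i$.
- The payoff of player $i$ is $u_i:X\to\mathbb R$. In [18] it is a worst-case expectation $u_i(x)=\inf_{P\in\mathcal P_i}\mathbb E_P[v_i(x,\xi)]$.
- Player $i$ has a random $K_i\times m_i$ matrix $A^i$ with rows $A^i_k$, a vector $b^i\in\mathbb R^{K_i}$, a level $\alpha_i\in(0,1)$, and a set $\mathcal D_i$ of possible distributions of $A^i$.

The feasible strategy set of player $i$, assumed nonempty, is
$$S^i=\Big\{x^i\in X^i \;\Big|\; \inf_{F\in\mathcal D_i}\mathbb P_F\{A^ix^i\le b^i\}\ge\alpha_i\Big\}.\tag{1}$$
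A profile $x^*\in\prod_iS^i$ is a Nash equilibrium if $u_i(x^*)\ge u_i(x^i,x^{-i*})$ for all $i\in I$ and $x^i\in S^i$.

For $\theta\ge0$ and $y>0$, let
$$\psi_\theta(y)=\frac{y^{1-\theta}}{1-\theta}\quad(\theta\ne1),\qquad\psi_1(y)=\log y .$$
We apply $\psi_\theta$ to vectors componentwise. A *$\theta$-segment* is a curve $x(\tau)$ in the positive orthant such that $\psi_\theta(x(\tau))$ is affine in $\tau$. A set is *$\theta$-convex* if its image under $\psi_\theta$ is convex. A function is *$\theta$-concave* (*$\theta$-quasi-concave*) if it is concave (quasi-concave) along $\theta$-segments. Thus $\theta$ refers to a transformation of the arguments of a function, and not of its values.

Dots denote derivatives in $\tau$. Every smooth positive function $y(\tau)$ satisfies
$$\frac{d^2}{d\tau^2}\psi_\theta(y)=y^{-\theta}\Big(\ddot y-\theta\frac{\dot y^2}{y}\Big).\tag{2}$$
Hence $\ddot x_j=\theta\dot x_j^2/x_j\ge0$ along a $\theta$-segment. This has two consequences.

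First, a $\theta$-segment lies componentwise below its chords. So on a set that is both convex and $\theta$-convex, every concave non-increasing function is $\theta$-concave.

Second, a $C^2$ function $f$ is $\theta$-concave on a $\theta$-convex set if, on that set,
$$\nabla^2f(x)+\theta\,\mathrm{diag}\big(\partial_jf(x)/x_j\big)\preceq0.\tag{3}$$
For $f=\sum_jf_j(x_j)$ with $f_j'>0$, condition (3) says that the relative risk aversions $-x_jf_j''/f_j'$ are at least $\theta$.

**Assumption 1** *For each $i\in I$ and a given $\theta_i\in[0,1]$, the following conditions hold.*

1. *$X^i$ is $\theta_i$-convex.*
2. *$u_i$ is continuous on $X$.*
3. *$u_i(\cdot,x^{-i})$ is $\theta_i$-quasi-concave on $X^i$ for every $x^{-i}$.*

For a worst-case expectation, condition 3 holds if every $v_i(\cdot,x^{-i},\xi)$ is $\theta_i$-concave. The sets $X^i$ in [18] are convex and $1$-convex. The next lemma shows that they satisfy condition 1 for every $\theta_i$.

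**Lemma 1** *A compact set $Z\subset\mathbb R^m_{++}$ that is convex and $1$-convex is $\theta$-convex for all $\theta\in[0,1]$.*

*Proof* Let $0<\theta<1$, $q=1-\theta$ and $Y=\psi_\theta(Z)$. Take $y\notin Y$, let $\bar y=\psi_\theta(\bar x)$ be a point of $Y$ nearest to $y$, and put $\nu_j=(y_j-\bar y_j)\bar x_j^q$.

Fix $x\in Z$ and let $\rho_j=x_j/\bar x_j$. For $s>0$, the point $(s\bar x+x)/(s+1)$ is in $Z$, and so is the $1$-segment from $\bar x$ to this point. Along the image of that segment in $Y$, the squared distance to $y$ has a nonnegative derivative at $\bar y$. This gives
$$\sum_j\nu_j\big[\log(1+\rho_j/s)-\log(1+1/s)\big]\le0.$$
By scaling, $\int_0^\infty\log(1+\rho/s)s^{q-1}ds=C\rho^q$ with $0<C<\infty$. Multiplying by $s^{q-1}$ and integrating, we get $\sum_j\nu_j(\rho_j^q-1)\le0$, that is, $(y-\bar y)^\top(\psi_\theta(x)-\bar y)\le0$. So a half-space contains $Y$ but not $y$. Hence $Y$ is an intersection of half-spaces. □

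## 3 Existence of Nash equilibrium for distributionally robust chance-constrained games

Until Theorem 1 we consider one player and drop the index $i$. The uncertainty sets are described by vectors $\mu_k$ and matrices $\Sigma_k\succeq0$, $k=1,\dots,K$.

**Assumption 2** *For each $k$, the following conditions hold.*

1. *$\mu_k\ge0$.*
2. *If the uncertainty set involves $\Sigma_k$, then $\Sigma_kx\ge0$ and $\Sigma_kx\neq0$ for all $x\in X$.*

In [18], all entries of $\mu_k$ and $\Sigma_k$ are nonnegative. This implies Assumption 2 unless $\Sigma_k=0$. In that case the row is a deterministic constraint $\mu_k^\top x\le b_k$, and adding it to $X$ preserves $\theta$-convexity. Assumption 2 is weaker: for example, it allows $\Sigma_k=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ on $X=[1,2]^2$.

Let $\sigma_k(x)=(x^\top\Sigma_kx)^{1/2}$, which is positive on $X$. Define the safety factor
$$t_k(x)=\frac{b_k-\mu_k^\top x-\sqrt{\gamma_{k1}}\,\sigma_k(x)}{\sqrt{\gamma_{k2}}\,\sigma_k(x)},\tag{4}$$
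where $\gamma_{k1}=0$ and $\gamma_{k2}=1$ except for the set (M3) below. For all uncertainty sets but (M4), we will write the feasible set as
$$S=\Big\{x\in X\;\Big|\;t_k(x)>0\ \ \forall k,\quad\sum_{k=1}^Kg(t_k(x))\le c\Big\},\tag{5}$$
with $g$ and $c$ as in Table 2.

### 3.1 Density based uncertainty set

Let $F_0$, with density $f_0$, be the distribution of independent normal rows with means $\mu_k$ and covariance matrices $\Sigma_k\succ0$. The set $\mathcal D$ consists of the distributions whose density $f$ satisfies $\int\phi(f/f_0)f_0\le\varepsilon$, where $\phi$ is a divergence function as in [10, 18].

By Theorem 1 of [10], there is an adjusted level $\hat\alpha\in[\alpha,1]$, depending only on $\alpha$, $\phi$ and $\varepsilon$, such that the constraint in (1) is equivalent to $\mathbb P_{F_0}\{Ax\le b\}\ge\hat\alpha$. This reads $\prod_k\Phi(t_k(x))\ge\hat\alpha$, where $\Phi$ is the standard normal distribution function. Since $S\neq\emptyset$, we have $\hat\alpha<1$. We assume $\hat\alpha>1/2$. Then (5) holds with $g=-\log\Phi$ and $c=-\log\hat\alpha$.

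### 3.2 Moments based uncertainty sets

The distribution of row $k$ ranges over one of the four sets of [18].

- **(M1)** The mean is $\mu_k$ and the covariance matrix is $\Sigma_k$.
- **(M2)** The mean is $\mu_k$ and the covariance matrix is $\preceq\Sigma_k$.
- **(M3)** The mean $\mu$ satisfies $(\mu-\mu_k)^\top\Sigma_k^{-1}(\mu-\mu_k)\le\gamma_{k1}$ and the covariance matrix is $\preceq\gamma_{k2}\Sigma_k$. Here $\Sigma_k\succ0$, $\gamma_{k1}\ge0$ and $\gamma_{k2}>0$.
- **(M4)** The mean is $\mu_k$ and the row is almost surely nonnegative. Here $b_k>0$.

Let $p_k(x)$ be the infimum of $\mathbb P\{A_kx\le b_k\}$ over this set. If the rows are *independent*, the infimum in (1) is $\prod_kp_k(x)$.

We also consider *arbitrary dependence*, where $\mathcal D$ contains every joint distribution with admissible row marginals. Then the constraint in (1) is equivalent to
$$\sum_{k=1}^K(1-p_k(x))\le1-\alpha.\tag{6}$$
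This exactness of the union bound is known [24], and we recall the reason. Given marginals with violation probabilities $\epsilon_k$, lay arcs of lengths $\epsilon_k$ end to end on a circle of length one, and pick a uniform point. Draw row $k$ conditionally on violation if the point is on arc $k$, and conditionally on non-violation otherwise. The marginals are preserved, and some row is violated with probability $\min\{1,\sum_k\epsilon_k\}$.

#### 3.2.1 Uncertainty sets with two moments

For (M1)–(M3), the tight one-sided Chebyshev inequality gives $p_k=t_k^2/(1+t_k^2)$ if $t_k>0$, and $p_k=0$ otherwise; see [2, 3] and [18, Sections 3.2.1–3.2.3]. Hence (5) holds with $g(t)=\log(1+t^{-2})$ and $c=-\log\alpha$ for independent rows. By (6), it holds with $g(t)=1/(1+t^2)$ and $c=1-\alpha$ for arbitrary dependence.

#### 3.2.2 Uncertainty set with known first order moment and nonnegative support

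For (M4), we have $p_k(x)=\max\{0,1-\mu_k^\top x/b_k\}$. Markov's inequality gives the lower bound. To see that it is tight, let the row equal $\mu_k/\pi$ with probability $\pi$ and $0$ otherwise, where $\pi$ increases to $\min\{1,\mu_k^\top x/b_k\}$.

The constraint in (1) therefore becomes
$$-\sum_k\log(1-\mu_k^\top x/b_k)\le-\log\alpha\qquad\text{or}\qquad\sum_k\mu_k^\top x/b_k\le1-\alpha,$$
for independent rows and arbitrary dependence respectively. Each $\mu_k^\top x$ is convex along $\theta$-segments, and so are both left-hand sides. Consequently, for every $\theta\in[0,1]$, the set $S$ is compact and $\theta$-convex whenever $X$ is.

### 3.3 Convex reformulation under power transformation

In cases C1–C3 of Table 2, $g$ is smooth on $(0,\infty)$, $g'<0$, $g(\infty)=0$ and $c<g(0+)$. Define
$$h=-tg'(t),\qquad R=-\frac{tg''(t)}{g'(t)},\qquad t_0=g^{-1}(c/2),\qquad R_0=R|_{t=t_0},\qquad\theta^*=\frac1{R_0}.\tag{7}$$
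We regard $h>0$ and $R$ as functions of $\ell=g(t)$. Direct differentiation gives
$$\frac{dh}{d\ell}=R-1.\tag{8}$$
The values of $\theta^*$ in Table 2 follow from the formulas for $R$ in the proof of Lemma 3. We write $\lambda=\Phi'/\Phi$.

**Table 2** The constant $\theta^*$

| Case | Uncertainty set | $g(t)$ | $c$ | $\theta^*$ |
|---|---|---|---|---|
| C1 | density based | $-\log\Phi(t)$ | $-\log\hat\alpha$ | $\dfrac1{t_0^2+t_0\lambda(t_0)}$, with $t_0=\Phi^{-1}(\sqrt{\hat\alpha})$ |
| C2 | (M1)–(M3), independent rows | $\log(1+t^{-2})$ | $-\log\alpha$ | $\dfrac1{1+2\sqrt\alpha}$ |
| C3 | (M1)–(M3), arbitrary dependence | $\dfrac1{1+t^2}$ | $1-\alpha$ | $\dfrac1{1+2\alpha}$ |
| C4 | (M4), independent rows or arbitrary dependence | – | – | $0$ |

In cases C2–C4, $\theta^*<1$ for every $\alpha$. In case C1, the function $t^2+t\lambda(t)$ increases from $0$ to $\infty$, by Lemma 3 below, and equals $1$ at a point $t_*\approx0.84$. So $\theta^*\le1$ exactly when $\hat\alpha\ge\alpha_0:=\Phi(t_*)^2\approx0.639$.

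The proof of convexity has two parts. We first show that the exponent $\theta$ on the strategies produces the exponent $1/\theta$ on each safety factor. We then show that the admissible vectors of safety factors form a $d$-convex set for $1\le d\le R_0$.

**Lemma 2** *Let Assumption 2 hold and let $\theta\in(0,1]$. Let $x(\tau)$ be a $\theta$-segment in $X$ with $t_k>0$ at both ends. Then $t_k(x(\tau))$ is positive and $\psi_{1/\theta}(t_k(x(\tau)))$ is concave in $\tau$.*

*Proof* Let $\sigma(\tau)=\sigma_k(x(\tau))$, and let $s(\tau)$ be the numerator in (4). The function $\sigma_k$ is convex, its gradient $\Sigma_kx/\sigma_k$ is nonnegative on $X$, and $\sum_jx_j\partial_j\sigma_k=\sigma_k$. By the Cauchy–Schwarz inequality,
$$\ddot\sigma\ \ge\ \theta\sum_j\partial_j\sigma_k\,\frac{\dot x_j^2}{x_j}\ \ge\ \theta\,\frac{\big(\sum_j\partial_j\sigma_k\,\dot x_j\big)^2}{\sum_jx_j\,\partial_j\sigma_k}=\theta\frac{\dot\sigma^2}{\sigma}.$$
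Since also $\mu_k\ge0$ and $\ddot x\ge0$, we have $\ddot s\le0$. In particular $s>0$ on the whole segment.

Put $a=\dot\sigma/\sigma$, $e=-\dot s/s$ and $r=-\log t_k(x(\tau))$. Then
$$\dot r=a+e,\qquad\ddot r=\frac{\ddot\sigma}\sigma-\frac{\ddot s}s-a^2+e^2.\tag{9}$$
Therefore
$$\ddot r+\frac{1-\theta}\theta\,\dot r^2\ \ge\ -(1-\theta)a^2+e^2+\frac{1-\theta}\theta(a+e)^2=\frac{\big((1-\theta)a+e\big)^2}\theta\ \ge\ 0.$$
By (2), the second derivative of $\psi_{1/\theta}(t_k)$ is the left-hand side multiplied by $-t_k^{1-1/\theta}$. □

**Lemma 3** *In cases C1–C3, $R$ is a convex and strictly decreasing function of $\ell$. Let $\kappa=(R-R_0)/h$. If $R_0\ge1$, then $\ell\kappa(\ell)$ is non-increasing on $(0,c/2)$.*

*Proof* In case C2, $h=2(1-e^{-\ell})$ and $R=1+2e^{-\ell}$. Hence
$$\ell\kappa=\frac\ell{e^\ell-1}\big(1-e^{\ell-c/2}\big),$$
which is a product of positive decreasing functions on $(0,c/2)$.

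In case C3, $h=2\ell(1-\ell)$ and $R=3-4\ell$. Hence $\ell\kappa=(c-2\ell)/(1-\ell)$, which decreases because $c<2$.

In case C1, $d\ell/dt=-\lambda$ and $\lambda'=-\lambda(t+\lambda)$. So $h=t\lambda$ and $R=t^2+h$. Let $E=-dR/d\ell$. By (8),
$$E=\frac{2t}\lambda+1-R,\qquad\frac{dE}{dt}=\frac{2(1+t^2)}\lambda+\lambda(R-1).$$
For $t>0$ we have $0<\lambda<1$ and $R>0$, so $dE/dt>0$. Also $E=1$ at $t=0$. Thus $E$ is positive and decreasing in $\ell$, which proves the first claim.

Now let $\ell<c/2$, so that $0<R-R_0\le R-1$. Using $hE=2t^2-h(R-1)$ and $t^2=(R-1)+(1-h)$, we obtain
$$h\,\frac{d\log(\ell\kappa)}{d\ell}=\frac h\ell-\frac{hE}{R-R_0}-(R-1)\ \le\ \frac h\ell-(1+t^2)-\frac{2(1-h)}{R-1}.$$
We use the standard bounds $t\Phi'/(1+t^2)\le1-\Phi\le\Phi'/t$. Since $\ell\ge1-\Phi$, the first gives $h/\ell\le(1+t^2)/\Phi$. It therefore suffices to show that
$$(1+t^2)(1-\Phi)(R-1)\le2(\Phi-t\Phi').$$
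The right-hand side is at least $1$, because $\Phi(t)-\frac12\ge t\Phi'(t)$. On the left, $h\le2\Phi'(1)<1$ gives $R-1<t^2$. So the left-hand side is at most
$$(t+t^3)\Phi'(t)\le\Phi'(1)+3\sqrt3\,\Phi'(\sqrt3)<0.71.\qquad\square$$

**Lemma 4** *In cases C1–C3, let $1\le d\le R_0$. For every $K\ge1$ and $c'\in(0,c]$, the set*
$$C_K(c')=\Big\{t\in\mathbb R^K_{++}\;\Big|\;\sum_kg(t_k)\le c'\Big\}$$
*is $d$-convex.*

*Proof* We first prove that, for $K\ge2$,
$$\sum_{k=1}^K\kappa(\ell_k)\delta_k^2\ge0\qquad\text{whenever}\quad\ell_k>0,\quad\sum_k\ell_k\le c,\quad\sum_k\delta_k=0.\tag{10}$$
This is clear if all $\ell_k\le c/2$, since $\kappa\ge0$ there. Otherwise, suppose that $\ell_1>c/2$, and let $\bar\ell=c-\ell_1\in(0,c/2)$. For $k\ge2$ we have $\ell_k\le\bar\ell$, so $\kappa(\ell_k)\ge\bar\ell\kappa(\bar\ell)/\ell_k$ by Lemma 3. The Cauchy–Schwarz inequality gives
$$\sum_{k\ge2}\kappa(\ell_k)\delta_k^2\ \ge\ \bar\ell\kappa(\bar\ell)\,\frac{\big(\sum_{k\ge2}\delta_k\big)^2}{\sum_{k\ge2}\ell_k}\ \ge\ \kappa(\bar\ell)\delta_1^2.$$
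The points $\bar\ell$ and $\ell_1$ are symmetric about $c/2$. As $R$ is convex and decreasing, $R(\bar\ell)-R_0\ge R_0-R(\ell_1)>0$. By (8) and Jensen's inequality,
$$h(\ell_1)-h(\bar\ell)=\int_{\bar\ell}^{\ell_1}(R-1)\,d\ell\ \ge\ (\ell_1-\bar\ell)(R_0-1)\ \ge\ 0.$$
Hence $\kappa(\bar\ell)\ge-\kappa(\ell_1)$, and (10) follows.

Next, for a smooth positive function $t(\tau)$ and $\ell=g(t)$, equations (2) and (7) give
$$\ddot\ell=\frac{R-d}h\,\dot\ell^2-h\,t^{d-1}\frac{d^2}{d\tau^2}\psi_d(t).\tag{11}$$

We now use induction on $K$. The set $C_1(c')$ is a half-line. For $K\ge2$, the set $\Omega=\bigcup_{0<c''<c'}C_{K-1}(c'')$ is a nested union of $d$-convex sets, so it is $d$-convex. On $\Omega$, define
$$H=g^{-1}\Big(c'-\sum_{k<K}g(t_k)\Big).$$
Then $C_K(c')$ consists of the points with $(t_1,\dots,t_{K-1})\in\Omega$ and $t_K\ge H$.

Follow a $d$-segment in $\Omega$, and put $t_K=H$ and $\ell_k=g(t_k)$. The sum $\sum_{k\le K}\ell_k=c'$ is constant. Summing (11) over $k$, and using $d\le R_0$ and (10), we get
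$$h(\ell_K)H^{d-1}\frac{d^2}{d\tau^2}\psi_d(H)=\sum_{k=1}^K\frac{R(\ell_k)-d}{h(\ell_k)}\,\dot\ell_k^2\ \ge\ \sum_{k=1}^K\kappa(\ell_k)\dot\ell_k^2\ \ge\ 0.$$
So $\psi_d(C_K(c'))$ is the epigraph of a convex function, with the last coordinate restricted to the interval $\psi_d((0,\infty))$. It is therefore convex. □

**Proposition 1** *In cases C1–C4, let Assumption 2 hold, let $\theta^*\le\theta\le1$, and let $X$ be $\theta$-convex. Then $S$ is compact and $\theta$-convex.*

*Proof* Case C4 was treated in Section 3.2.2. In the other cases, the functions $t_k$ are continuous on $X$ and satisfy $t_k\ge g^{-1}(c)>0$ on $S$. Hence $S$ is compact.

Let $x(\tau)$, $0\le\tau\le1$, be a $\theta$-segment with both ends in $S$, and put $d=1/\theta\in[1,R_0]$. Let $\tilde t(\tau)$ be the $d$-segment from $(t_k(x(0)))_k$ to $(t_k(x(1)))_k$. Lemma 2 gives $t_k(x(\tau))\ge\tilde t_k(\tau)$ for all $k$, and Lemma 4 gives $\tilde t(\tau)\in C_K(c)$. Since $g$ is decreasing, $x(\tau)\in S$. □

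We can now state the main theorem. We write $\theta_i^*$ for the constant of player $i$ in Table 2. Different players may belong to different cases.

**Theorem 1** *Consider an $n$-player DRCCG with $\alpha\in(0,1)^n$ and nonempty feasible strategy sets, where for each $i\in I$*

1. *the uncertainty set belongs to one of the cases C1–C4, with $\hat\alpha_i\ge\alpha_0$ in case C1, and satisfies Assumption 2;*
2. *Assumption 1 holds for some $\theta_i\in[\theta_i^*,1]$.*

*Then the game has a Nash equilibrium.*

*Proof* By Proposition 1, the sets $Y^i=\psi_{\theta_i}(S^i)$ are nonempty, compact and convex. The functions
$$V_i(y)=u_i\big(\psi_{\theta_1}^{-1}(y^1),\dots,\psi_{\theta_n}^{-1}(y^n)\big)$$
are continuous on $\prod_iY^i$ and quasi-concave in $y^i$. By the Debreu–Fan–Glicksberg theorem [5, 7, 8], a game with these properties has an equilibrium $y^*$. Each $\psi_{\theta_i}$ is a bijection from $S^i$ to $Y^i$, so the strategies $x^{i*}=\psi_{\theta_i}^{-1}(y^{i*})$ form an equilibrium of the DRCCG. □

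**Corollary 1** *Consider a DRCCG with nonempty feasible strategy sets that satisfies condition 1 of Theorem 1. Suppose that each $X^i$ is convex and $1$-convex and each $u_i$ is continuous. Suppose also that each player satisfies one of the following conditions for all $x^{-i}$:*

- *$u_i(\cdot,x^{-i})$ is concave and non-increasing;*
- *$u_i(\cdot,x^{-i})$ is $C^2$ near $X^i$ and satisfies (3) on $X^i$ with $\theta=\theta_i^*$;*
- *the player is in case C4 and $u_i(\cdot,x^{-i})$ is quasi-concave.*

*Then the game has a Nash equilibrium.*

*Proof* Apply Lemma 1 and Theorem 1 with $\theta_i=1$, $\theta_i=\theta_i^*$ and $\theta_i=0$, respectively. □

The first alternative, with independent rows and entrywise nonnegative moments, gives Corollary 1 of [18]. There, continuity and concavity of $u_i$ are taken from assumptions on $v_i$. The other two alternatives require no monotonicity.

## 4 Nonexistence of Nash equilibrium

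Throughout this section we fix one of the cases C1–C3, a number of rows $K\ge2$, and a confidence level, with $\hat\alpha\in(1/2,1)$ in case C1. In cases C2 and C3, the examples work for (M1), for (M2), and for (M3) with $\gamma_{k2}=1$ and all sufficiently small $\gamma_{k1}\ge0$.

All the examples come from one construction. Take $\theta\in[0,1]$, a vector $\mu$, a matrix $\Sigma\succeq0$ and a number $b$. Put
$$\sigma(z)=(z^\top\Sigma z)^{1/2},\qquad s(z)=b-\mu^\top z,\qquad t(z)=s(z)/\sigma(z).$$
Let $B\subset\mathbb R^m_{++}$ be a compact box, possibly with some sides reduced to a point, on which $\sigma$ and $s$ are positive. Let $\bar z$ be a point of the relative interior of $B$ with $t(\bar z)=t_0$.

**Lemma 5** *Let $L$ be an affine function of $\psi_\theta(z)$ that is not constant on $B$ and vanishes at $\bar z$. Suppose that*

1. *$L\le t_0\sigma-s$ on $B$;*
2. *some $\theta$-segment $z(\tau)$ in $B$, defined near $\tau=0$ with $z(0)=\bar z$, satisfies at $\tau=0$*
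$$\dot\sigma/\sigma=1,\qquad\dot s/s=1-\theta^*,\qquad\ddot\sigma/\sigma-\ddot s/s<\theta^*.$$

*Then, for all small $\epsilon,\eta>0$, the following two-player DRCCG has nonempty feasible strategy sets and no Nash equilibrium.*

- *Player 1 chooses $(z,z')\in B\times B$. The first two rows have means $(\mu,0)$ and $(0,\mu)$, covariance matrices $\mathrm{diag}(\Sigma,0)+\epsilon\,\mathrm{Id}$ and $\mathrm{diag}(0,\Sigma)+\epsilon\,\mathrm{Id}$, and right-hand side $b$.*
- *Player 2 chooses $w$ in $X^2=\{w\in[1/3,3]^2\mid w_1w_2\ge1\}$.*
- *The other $K-2$ rows of player 1, and the $K$ rows of player 2, have mean $0$, covariance matrix $\mathrm{Id}$ and right-hand side $1/\epsilon$. For (M3), the rows of both players have a common value $\gamma_{k1}\le\epsilon$.*
- *With $\Delta=L(z)-L(z')$, the payoffs are*
$$u_1=w_1L(z)+(4-w_1)L(z'),\qquad u_2=-w_1-(2-\eta\Delta)^2w_2.$$

*Proof* By (7) and (8), the first two derivatives of $g(t)$ with respect to $r=-\log t$ are $h$ and $h(R-1)$. Formula (9), with $a=1$ and $e=\theta^*-1$, gives at $\tau=0$
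$$\frac{d^2}{d\tau^2}g(t(z(\tau)))=h\big[(R_0-1)\dot r^2+\ddot r\big]=h\Big[\frac{\ddot\sigma}\sigma-\frac{\ddot s}s-\theta^*\Big]<0.$$
So for small $\tau>0$ we have $g(t(z(\tau)))+g(t(z(-\tau)))<c$, while $L(z(\tau))+L(z(-\tau))=0$. Moving one of the two points slightly, we find $\hat z,\hat z'\in B$ with
$$g(t(\hat z))+g(t(\hat z'))<c,\qquad L(\hat z)+L(\hat z')>0.$$
For small $\epsilon$, continuity and $g(\infty)=0$ give $(\hat z,\hat z')\in S^1$ and $S^2=X^2$.

The set $S^1$ is invariant under exchanging $z$ and $z'$. The safety factors of the first two rows are at most $t(z)$ and $t(z')$, so every point of $S^1$ satisfies $g(t(z))+g(t(z'))\le c$. By condition 1, $L(z)>0$ implies $t(z)<t_0$, that is, $g(t(z))>c/2$. Hence no point of $S^1$ has both $L(z)>0$ and $L(z')>0$.

Choose $\eta$ such that $\eta|\Delta|\le1$ on $B\times B$, and suppose that $(z,z',w)$ is an equilibrium. By the inequality of arithmetic and geometric means, the unique best response of player 2 has $w_1=1/w_2=2-\eta\Delta$. Player 1 cannot gain by exchanging $z$ and $z'$, so
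$$0\le(2w_1-4)\Delta=-2\eta\Delta^2.$$
Thus $\Delta=0$ and $w_1=2$. It follows that $L(z)=L(z')\le0$ and $u_1\le0$. But the deviation $(\hat z,\hat z')$ gives player 1 a positive payoff, which is a contradiction. □

In this game both underlying strategy sets are convex and $1$-convex, the payoffs are smooth, and all covariance matrices are positive definite. The payoff of player 2 is linear and decreasing in $w$. So player 2 satisfies all the assumptions of [18].

**Theorem 2** *Let $\theta\in[0,1]$ with $\theta<\theta^*$. There is a two-player DRCCG with nonempty feasible strategy sets and no Nash equilibrium, where*

1. *all means and covariance matrices are entrywise nonnegative;*
2. *$X^1$ is a box in $\mathbb R^4_{++}$, and $X^2$ is convex and $1$-convex;*
3. *the payoffs are smooth, and concave and $\theta$-concave in the player's own strategy.*

*Proof* For $N>0$, take $\Sigma=\mathrm{diag}(1,0)$, $\mu=(0,1)$, $b=N+t_0$ and $\bar z=(1,N)$. Then $\sigma=z_1$ and $s=b-z_2$. Let $B$ be a small box around $\bar z$, and let
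$$L(z)=t_0\big(\psi_\theta(z_1)-\psi_\theta(1)\big)+N^\theta\big(\psi_\theta(z_2)-\psi_\theta(N)\big).$$
Since $\psi_\theta$ is concave, $L\le t_0(z_1-1)+z_2-N=t_0\sigma-s$.

The $\theta$-segment through $\bar z$ with velocity $(1,(\theta^*-1)t_0)$ satisfies $\dot\sigma/\sigma=1$, $\dot s/s=1-\theta^*$ and
$$\frac{\ddot\sigma}\sigma-\frac{\ddot s}s=\theta+\frac{\theta(1-\theta^*)^2t_0}N .$$
This is less than $\theta^*$ for large $N$, so Lemma 5 applies. The payoff $u_1$ is a positive combination of the functions $\psi_\theta$ of the coordinates, plus a term independent of $(z,z')$. It is therefore concave and $\theta$-concave. The same holds for $u_2$, which is linear and decreasing. □

Hence $\theta^*$ cannot be lowered in Theorem 1 or in Proposition 1. In cases C2 and C3, taking $\theta=0$ shows that concave payoffs alone do not guarantee an equilibrium at any confidence level.

In case C1 with $1/2<\hat\alpha<\alpha_0$, we have $\theta^*>1$, and Theorem 2 applies with $\theta=1$. So even the logarithmic image of the feasible set can fail to be convex, and the bound $\alpha_0$ in Theorem 1 cannot be lowered.

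**Theorem 3** *If either condition of Assumption 2 is omitted, there is a two-player DRCCG that satisfies the other condition and has no Nash equilibrium. Its feasible strategy sets are nonempty, its sets $X^i$ are convex and $1$-convex, and its payoffs are smooth, and linear and non-increasing in the player's own strategy.*

*Proof* We apply Lemma 5 with $\theta=0$, $L=t_0\sigma-s$, and a small box $B$ around $\bar z$.

To omit condition 1, take $\Sigma=\mathrm{diag}(1,0)$, $\mu=-(t_0+1,1)$, $b=-2$ and $\bar z=(1,1)$. Then
$$\sigma=z_1,\qquad s=(t_0+1)z_1+z_2-2,\qquad L=2-z_1-z_2.$$

To omit condition 2, take $\Sigma=vv^\top$ with $v=(-1,-1,3)$, $\mu=(t_0/2,0,0)$, $b=3t_0/2$ and $\bar z=(1,1,1)$. Let the third side of $B$ be $\{1\}$. On $B$,
$$\sigma=3-z_1-z_2,\qquad s=\tfrac{t_0}2(3-z_1),\qquad L=\tfrac{t_0}2(3-z_1-2z_2).$$

In both examples $t(\bar z)=t_0$, and $L$ is affine and non-increasing. Moreover, $(z_1,z_2)\mapsto(\sigma,s)$ is an invertible affine map. So a straight line through $\bar z$ has the velocities required in condition 2 of Lemma 5, with $\ddot\sigma=\ddot s=0$. □

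## 5 Cournot competition in electricity market

We consider the network of [18]. Firm $i$ sends a quantity $x^i_{kj}$ from each of its generation nodes $k\in N_i$ to each distribution node $j\in M$. The quantities range over a box $X^i$ in the positive orthant. Let $Q_{kj}$ be the total quantity sent from $k$ to $j$ by all firms.

The unit transmission losses of firm $i$ at node $k$ form a random vector $a^i_k$ with known mean and covariance matrix. The firm requires that, with worst-case probability at least $\alpha_i$,
$$(a^i_k)^\top x^i_k\le b^i_k\qquad\text{for all }k\in N_i .$$
This is case C2 if the losses at different nodes are independent, and case C3 if nothing is known about their dependence.

With the affine prices of [18], the game has an exact potential in the sense of [14], so compactness already yields an equilibrium. We take instead the unit-elastic price $\beta_{kj}/Q_{kj}$, with $\beta_{kj}>0$, and unit costs $c^i_{kj}\ge0$. The payoffs are
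$$u_i(x)=\sum_{k\in N_i}\sum_{j\in M}\Big(\frac{\beta_{kj}\,x^i_{kj}}{Q_{kj}}-c^i_{kj}x^i_{kj}\Big).$$
For two firms on the same link, the mixed second derivatives of the payoffs differ when the outputs differ. So there is in general no exact potential.

**Proposition 2** *Suppose that Assumption 2 holds and that the feasible strategy sets are nonempty. If the market shares satisfy $x^i_{kj}/Q_{kj}\ge\theta_i^*/2$ throughout $X$, for all $i\in I$, $k\in N_i$ and $j\in M$, then the game has a Nash equilibrium.*

*Proof* The payoff $u_i$ is separable in the firm's own quantities. Each term has the form $f(x)=\beta x/Q-c_0x$, where $Q=x+y$ and $y\ge0$ is the output of the rivals. We have
$$xf''(x)+\theta f'(x)=\frac{\beta y(\theta Q-2x)}{Q^3}-\theta c_0.\tag{12}$$
This is nonpositive when $x/Q\ge\theta/2$. So (3) holds with $\theta=\theta_i^*$, and Corollary 1 applies. □

**Example 1** Let three firms share all generation nodes, with every quantity in $[1,2]$. All market shares are then at least $1/5$. Under Assumption 2 and feasibility, Proposition 2 gives an equilibrium for all $\alpha_i\ge9/16$ when the losses are independent, and for all $\alpha_i\ge3/4$ under arbitrary dependence.

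Suppose that $c^i_{kj}<2\beta_{kj}/27$. Then $f'\ge\beta/9-c_0>0$, so each payoff is strictly increasing in the firm's own quantities. At $x=1$, $y=2$ and $\theta=1$, expression (12) equals $2\beta/27-c_0>0$, so the payoffs are not concave in logarithmic variables. Neither the theorem of [18] nor the logarithmic concavity test used in its application covers this market.

## 6 Conclusion

For games with positive strategies and distributionally robust joint chance constraints, we replaced the monotonicity of payoffs by quasi-concavity in the variables $x_j^{1-\theta}$. Under Assumptions 1 and 2, the least $\theta$ that guarantees an equilibrium for all two-moments data is $1/(1+2\sqrt\alpha)$ for independent rows and $1/(1+2\alpha)$ for arbitrary dependence. We also obtained the exact constant for the density based set when $\hat\alpha\ge\alpha_0$, and showed that ordinary quasi-concavity suffices under nonnegative support. Games without equilibria show that, in cases C1–C3, the constants cannot be lowered and neither sign condition can be dropped.
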